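# The Price of Infinite Width ADAM: Why It Matters Where the Epsilon Goes

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinitely wide model with frozen features can be trained exactly under SGD, because its dynamics reduce to a kernel. Sernau extended this to ADAM\*, a variant of ADAM that averages the second moment over the features. We determine how far the extension can go for ADAM itself. For Gaussian ReLU features, the cost of computing $p$ bits of the output after $t$ steps depends on where the stability constant $\epsilon$ is placed. When it is inside the square root, we construct a higher-order kernel machine that runs in time $2^{O(\sqrt{t+p})}$, and we prove a matching lower bound under the counting exponential time hypothesis. When it is outside the square root, or absent, the lower bound rises to $2^{\Omega(t+p)}$. Both lower bounds persist at a fixed accuracy if $\epsilon$ is small relative to the step size.

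## 1 Introduction

The Neural Tangent Kernel [1] lets us train an infinite model on a finite computer. It describes gradient descent, however, and most models are trained with ADAM [2].

Sernau [3] narrows this gap with ADAM\*, which shares one second moment estimate among all the features. His Theorem 2 writes the resulting infinite model as a kernel machine. He motivates the change by observing that true ADAM keeps a separate state for each of infinitely many features.

But so does momentum, and there the state can be eliminated. Moreover, Yang and Littwin [4] show that ADAM has a well-defined infinite width limit, governed by a nonlinear analogue of a kernel. Could a better rewriting make that limit tractable too?

We show that it cannot, and we find the optimal running time up to the constant in the exponent. The answer depends on a detail that is usually treated as a matter of convention. Here is the cost of computing $p$ bits of the output after $t$ steps, with $v$ denoting the second moment estimate.

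| Optimizer | Denominator | Algorithm | Lower bound |
|---|---|---|---|
| ADAM\* | shared by all features | polynomial [3] | |
| Inner ADAM | $\sqrt{v+\epsilon^2}$ | $2^{O(\sqrt{t+p})}$ | $2^{\Omega(\sqrt{t+p})}$ |
| Outer ADAM | $\sqrt v+\epsilon$ | $2^{O(t+p)}$, by sampling | $2^{\Omega(t+p)}$ |

The algorithms assume $\epsilon>0$. The last lower bound also covers $\epsilon=0$, which is the definition of ADAM in [3]. The lower bounds assume the counting exponential time hypothesis, #ETH [5]. They apply to randomized algorithms if the hypothesis is assumed for randomized algorithms.

To our knowledge, neither a lower bound nor a subexponential algorithm was known for the ADAM limit. Malladi et al. [6] obtain a kernel for sign descent with batch size one, which has no second moment memory. Yang and Hu [7] discuss the cost of direct methods for evaluating feature learning limits. Feischl, Grässle and Zehetgruber [8] prove fine-grained hardness for integrating an adversarially chosen multilayer network. Our model has just one layer of standard random features, and its training loss is convex. The hardness comes from the optimizer.

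We borrow several tools. Trading a small exponential number of queries for constant-size gadgets is the idea behind Curticapean's block interpolation [9]. Truncation by weighted degree is familiar from the approximation of analytic functions of many variables [10]. Our kernels are evaluated with the moment recurrence of Kan and Robotti [11] and the differential system of Koyama and Takemura [12].

## 2 Notation: Predicting an Infinite Model

Let $\sigma(z)=\max(z,0)$. The features are $g_\omega(x)=\sigma(\omega\cdot x)$ with $\omega\sim N(0,I_d)$. Expectations and the norms $\|\cdot\|_k$ are taken over $\omega$, which we usually omit. As in [3], the model is
$$f_t(x)=\mathbb E\,[g_\omega(x)M_t(\omega)],\qquad M_0=0 .$$
We train with the square loss and batch size one. Example $(x_i,y_i)$ gives the residual $r_i=f_{i-1}(x_i)-y_i$ and the gradient $J_i=r_i\,g(x_i)$. Gradients are scaled to have a nonzero limit, as in [4].

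**Definition 1 (ADAM).** The bias-corrected moments are
$$m_t=\sum_{i\le t}a_{ti}J_i,\qquad v_t=\sum_{i\le t}b_{ti}J_i^2,\qquad a_{ti}=\frac{(1-\beta_1)\beta_1^{t-i}}{1-\beta_1^t},\qquad b_{ti}=\frac{(1-\beta_2)\beta_2^{t-i}}{1-\beta_2^t}.$$
The update is $M_t=M_{t-1}-\alpha u_t$, where $u_t=m_t\,h(v_t)$.

- *Inner ADAM*, used in [4], has $h(v)=(v+\epsilon^2)^{-1/2}$ with $\epsilon>0$.
- *Outer ADAM*, used in [2], has $h(v)=(\sqrt v+\epsilon)^{-1}$ with $\epsilon\ge0$. We read $0/0$ as $0$.

ADAM\* replaces $h(v_t)$ by $h(\mathbb E v_t)$.

The hyperparameters are fixed rationals with $\alpha>0$ and $0\le\beta_1<\sqrt{\beta_2}<1$. Implied constants may depend on them.

### 2.1 Updates are bounded

Put $\gamma=\beta_1/\sqrt{\beta_2}$ and fix an integer $\kappa\ge(1-\gamma)^{-1}(1-\beta_2)^{-1/2}$. We have $a_{ti}\le\beta_1^{t-i}$ and $v_t\ge(1-\beta_2)\beta_2^{t-i}J_i^2$. Hence, for every $L\ge0$,
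$$\sum_{i\le t-L}a_{ti}|J_i|\le\kappa\gamma^L\sqrt{v_t}. \tag{1}$$

In both versions, $1/h$ is a 1-Lipschitz function of $\sqrt v$ that lies between $\max(\sqrt v,\epsilon)$ and $\sqrt v+\epsilon$. It follows that $|u_t|\le\kappa$ and $|f_t(x)|\le\alpha\kappa t|x|$. It also follows that two gradient histories give updates satisfying
$$|u-u'|\le h(v)\left(|m-m'|+\kappa\,\bigl|\sqrt v-\sqrt{v'}\bigr|\right). \tag{2}$$

**Definition 2 (Prediction).** We are given rational examples $(x_1,y_1),\dots,(x_t,y_t)$ in any dimension, a rational test point $x$, and an integer $p$ in unary. They satisfy $|x_i|,|x|\le1$ and $|y_i|\le1+\alpha\kappa i$. The task is to compute $f_t(x)$ to within $2^{-p}$.

The label bound keeps the labels comparable to what the model can reach, and it gives $|r_i|=O(t)$. All running times omit polynomial factors in the length of the input.

### 2.2 Computing one step is enough

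Regard $u_j$ as a function of the residuals, and set $F_j(x;r)=\mathbb E[g(x)u_j(r)]$. Then $f_t(x)=-\alpha\sum_{j\le t}F_j(x;r)$.

Suppose $\epsilon>0$. The weights $a_{ji}$ sum to one, and so do the $b_{ji}$. Changing each residual by at most $e$ therefore changes both $m_j$ and $\sqrt{v_j}$ by at most $e$ in $L^2$. By (2), it changes $F_j$ by at most $(1+\kappa)e/\epsilon$.

Now compute the residuals in order, evaluating each $F_j$ to within $2^{-q}$ at the residuals already computed. The largest error $e_i$ among the first $i$ residuals obeys
$$e_i\le\alpha\sum_{j<i}\left(\frac{1+\kappa}{\epsilon}\,e_j+2^{-q}\right).$$
Thus $e_i\le2^{O(i)-q}$, and the same bound holds at the test point. **To predict, it suffices to evaluate $F_j$ to $q=O(t+p)$ bits.**

This gives two entries of the table. The variance of $g(x)u_j$ is at most $\kappa^2$, so sampling $2^{O(t+p)}$ features for each evaluation succeeds with high probability. For ADAM\*, the same error bound holds, and $F_j$ is an explicit expression in the kernel $\mathbb E[g(x)g(x')]$. That kernel has a closed form [13], so prediction takes polynomial time.

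## 3 A Higher-Order Kernel Machine for ADAM

ADAM\* needs only pairwise correlations between features. ADAM couples many examples through its denominator, so we introduce kernels with more than two arguments:
$$\Theta_e(z_1,\dots,z_n)=\mathbb E\prod_{i=1}^n g(z_i)^{e_i},\qquad e_i\in\{1,2,\dots\}.$$

**Lemma 1.** *For rational $z_i$ in the unit ball, $\Theta_e(z_1,\dots,z_n)$ can be computed to $b$ bits in time polynomial in $b$, the input length and $\prod_i(e_i+2)$.*

The proof is in the appendix. A kernel that couples all $t$ examples is too expensive, but we can do without it. Among any $n$ distinct examples, the ages add up to at least $n(n-1)/2$. If $h$ is analytic at zero, their joint effect is damped by $\beta_2^{\Omega(n^2)}$. This suggests that $q$ bits require kernels of order only $\sqrt q$.

**Theorem 1.** *Consider inner ADAM with residuals of size $O(t)$, and let $j\le t\le q$. Uniformly over inputs in the unit ball, $F_j(x;r)$ is within $2^{-q}$ of a linear combination of $2^{O(\sqrt q)}$ kernels $\Theta_e(x,x_{i_1},\dots,x_{i_n})$ with $n=O(\sqrt q)$. The coefficients depend on the data only through the residuals. Prediction can be performed deterministically in time $2^{O(\sqrt{t+p})}$.*

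*Proof.* We have $F_j=\sum_i a_{ji}r_i\,\mathbb E[g(x)g(x_i)h(v_j)]$. After enlarging $q$ by a constant factor, it suffices to approximate each expectation to within $O(2^{-q})$.

Let $W=O(t^2)$ be a positive integer bounding every $r_i^2$. Index the examples by their age $l$:
$$v=v_j=\sum_{l=0}^{j-1}w_lX_l,\qquad X_l=g(x_{j-l})^2,\qquad 0\le w_l\le W\beta_2^l,\qquad \sum_lw_l\le W .$$

We first replace $h$ by a polynomial. Let $K=CWq^2$ for a large integer constant $C$, and let $B=16KW$. Take $P$ to be the degree $K$ Chebyshev interpolant of $h$ on $[0,B]$.

If a function is analytic and bounded by $S$ inside the Bernstein ellipse of parameter $\varrho$, its interpolant has error at most $4S\varrho^{-K}/(\varrho-1)$ [14, Theorem 8.2]. For $\varrho=1+\epsilon/\sqrt B$, the ellipse around $[0,B]$ lies in $\operatorname{Re}z\ge-\epsilon^2/4$, where $|h|\le2/\epsilon$. Since $K/\sqrt B=\sqrt C\,q/4$, the error on $[0,B]$ is $O(2^{-q})$ for large $C$.

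Beyond $B$ we use the extremal growth of Chebyshev polynomials. Any polynomial $R$ of degree at most $K$ satisfies
$$|R(z)|\le\left(1+(4z/B)^K\right)\sup_{[0,B]}|R|\qquad(z\ge0).$$
A standard Gaussian $\xi$ has $\mathbb E\xi^{2k}\le k^k$. So $\|v\|_{2K}\le2KW$, which gives $\|(4v/B)^K\|_2\le2^{-K}$. On the event $v>B$, both $h(v)$ and $P(v)$ are $O((4v/B)^K)$. Therefore
$$\|h(v)-P(v)\|_2=O(2^{-q}).$$

By Markov's inequality for polynomials, each differentiation multiplies the supremum on $[0,B]$ by at most $2K^2/B\le K$. So every random variable $v'$ with $0\le v'\le v$ satisfies
$$\|P^{(s)}(v')\|_2=O(K^s), \tag{3}$$
uniformly in $s$.

Next we expand in the old examples. Choose $l_0=O(\log(q+1))$ with $4K^2W\beta_2^{l_0/2}\le1$, and put $v'=\sum_{l<l_0}w_lX_l$. Taylor's formula is exact for polynomials:
$$P(v)=\sum_{|k|\le K}P^{(|k|)}(v')\prod_{l\ge l_0}\frac{(w_lX_l)^{k_l}}{k_l!}. \tag{4}$$
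Here $k=(k_l)_{l\ge l_0}$ is a multi-index. Define $\operatorname{age}(k)=\sum_l l\,k_l$.

Hölder's inequality and the Gaussian moment bound give
$$\Bigl\|g(x)g(x_i)\prod_lX_l^{k_l}\Bigr\|_2\le(2|k|+2)^{|k|+1}\le(4K)^{|k|+1}.$$
By (3) and Cauchy–Schwarz, term $k$ of (4) contributes at most
$$O(K)\prod_{l\ge l_0}\left(4K^2W\beta_2^l\right)^{k_l}\le O(K)\,\beta_2^{\operatorname{age}(k)/2}$$
to $\mathbb E[g(x)g(x_i)P(v)]$.

A multi-index of age $s$ is a partition of the integer $s$. There are at most $e^{3\sqrt s}$ such partitions [15, Theorem 14.5]. So we can discard all terms whose age exceeds some $s_0=O(q)$, at a total cost of $2^{-q}$. Only $2^{O(\sqrt q)}$ terms remain.

In each remaining term, expand $P^{(|k|)}(v')$ into monomials in $X_0,\dots,X_{l_0-1}$. There are at most $(K+1)^{l_0}=2^{O(\sqrt q)}$ of them. Each resulting expectation is a kernel with at most $2+l_0+\sqrt{2s_0}$ arguments. This proves the representation.

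Finally we bound the time. The coefficients are explicit and have size $2^{\operatorname{poly}(q)}$, so $\operatorname{poly}(q)$ bits of each kernel suffice. The exponents of each kernel satisfy
$$\prod_i(e_i+2)\le9\,(2K+2)^{l_0}\prod_{l\ge l_0}(k_l+1)^2 .$$
The product $\prod_l(k_l+1)$ counts the multi-indices $k'\le k$. These all have age at most $s_0$, so the right side is $2^{O(\sqrt q)}$. Lemma 1 and Section 2.2 complete the proof. ∎

Sampling features needs on the order of $4^q$ draws to reach the same accuracy. Even with a fully coordinatewise optimizer, working directly in the limit is asymptotically much cheaper.

## 4 Infinite Width ADAM Computes Permanents

Can the square root in the exponent be improved? And does anything similar work for outer ADAM? The answer to both questions is no.

The hypothesis #ETH [5] states that, for some $c>0$, no deterministic algorithm counts the satisfying assignments of $n$-variable 3-CNF formulas in time $O(2^{cn})$. It is implied by the usual exponential time hypothesis. We use the following consequence, due to Curticapean [9, Theorem 1.1 and Section 1.4].

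> Under #ETH there are $c_0,C_0>0$ such that the permanent of an $n\times n$ zero-one matrix with at most $C_0n$ ones cannot be computed in time $O(2^{c_0n})$.

**Theorem 2.** *Assume #ETH and fix any hyperparameters as in Section 2. There is $c>0$ such that no deterministic algorithm predicts outer ADAM in time $2^{c(t+p)}$, and none predicts inner ADAM in time $2^{c\sqrt{t+p}}$.*

We will use the training data to write a chosen function into ADAM's second moment. The nonlinearity $h$ then exposes high moments of that function, and these encode a permanent. To read them off we need a standard interpolation estimate, proved in the appendix.

**Lemma 2.** *Let $F$ be analytic and bounded by $S$ on the open unit disc. Given its values at $j/(4N)$ for $j=1,\dots,N$, each to within $\delta$, we can compute its $k$th Taylor coefficient at zero in polynomial time, to within $8^k(2^{1-N}S+9^N\delta)$.*

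Thus, if $k=O(b)$ and $S=2^{O(b)}$, obtaining $b$ bits of the coefficient takes $O(b)$ values, each known to $O(b)$ bits.

*Proof of Theorem 2.* Fix an odd integer $D\ge3$ with $2/D<c_0/2$. Constants in this proof may depend on $D$ and $C_0$. Let $A$ be the given matrix. We may assume that it has no zero row or column. After appending an identity block, we may also assume that $D$ divides $n$. Put $k=2n/D$.

Call a function on $\mathbb R^{2n}$ a *probe* if it has the form
$$V(\omega)=\sum_{i=1}^N\sigma(\omega\cdot w_i)^2,\qquad N=\max(k2^{D-1},4n)=O(n),$$
with rational $w_i$, and satisfies $V(\omega)\le|\omega|^2/2$. Zero vectors are allowed. Evaluating at $\omega=w_i$ shows that $|w_i|\le1$.

**From the permanent to moments of probes.** Divide each entry of $A$ by its row sum and by its column sum, and call the result $B$. Its row and column sums are at most one, so $\|B\|\le1$. Also $\operatorname{per}A$ equals $\operatorname{per}B$ times a known integer, which is $2^{O(n)}$ by the AM–GM inequality.

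Write $\omega=(\xi,\zeta)\in\mathbb R^n\times\mathbb R^n$. For $0\le\rho\le1/4$, set
$$\eta=\rho B^\top\xi+(I-\rho^2B^\top B)^{1/2}\zeta .$$
Then $\eta$ is standard Gaussian, $\mathbb E[\xi\eta^\top]=\rho B$, and $|\eta|\le|\omega|$.

On $\mathbb R^D$ define
$$\phi(z)=\sum_{s\in\{\pm1\}^D}s_1\cdots s_D\,\sigma(s\cdot z)^2=\phi^+(z)-\phi^-(z),$$
where $\phi^\pm$ collects the squares that carry sign $\pm$. The function $\phi$ is odd in each coordinate.

We need its multilinear Hermite coefficient. Let $z$ be standard Gaussian and put $Y=D^{-1/2}\sum_i z_i$. Then $\mathbb E[z_1\cdots z_D\mid Y]=D^{-D/2}\mathrm{He}_D(Y)$, where $\mathrm{He}_D$ is the monic Hermite polynomial. Three integrations by parts give
$$\tau:=\mathbb E[\phi(z)z_1\cdots z_D]=2^DD^{1-D/2}\,\mathbb E[\sigma(Y)^2\mathrm{He}_D(Y)]=\frac{2^{D+1}D^{1-D/2}}{\sqrt{2\pi}}\,\mathrm{He}_{D-3}(0).$$
This is nonzero because $D$ is odd.

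Split $\xi$ into blocks of length $D$, and let $\Psi(\xi)$ be the product of $\phi$ over the blocks. Let $T_j$ be the symmetric tensor representing its Hermite component of degree $j$, normalized so that $\sum_j\|T_j\|^2=\mathbb E\Psi^2=2^{O(n)}$. Mehler's formula [16, Chapter 4] gives
$$Z(\rho):=\mathbb E[\Psi(\xi)\Psi(\eta)]=\sum_j\rho^j\langle T_j,B^{\otimes j}T_j\rangle .$$
So $Z$ extends analytically to the unit disc, where it is bounded by $2^{O(n)}$.

Since $\Psi$ is odd in all $n$ coordinates, its degree $n$ component is $\tau^{n/D}\xi_1\cdots\xi_n$. Wick's formula gives $\mathbb E[\prod_i\xi_i\prod_j\eta_j]=\rho^n\operatorname{per}B$. Hence
$$[\rho^n]Z=\tau^k\operatorname{per}B .$$
By Lemma 2, we can recover the integer $\operatorname{per}A$ from $O(n)$ values of $Z$, each known to $O(n)$ bits.

Now list the blocks of $\xi$ and $\eta$ together as $z^{(1)},\dots,z^{(k)}$. For $e\in\{\pm\}^k$ put $V_e=\sum_b\phi^{e_b}(z^{(b)})$. Then
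$$\sum_e e_1\cdots e_k\,V_e^k=k!\,\Psi(\xi)\Psi(\eta),$$
because every term of the expansion that omits a block cancels.

We also have $V_e\le2^D(|\xi|^2+|\eta|^2)\le2^{D+1}|\omega|^2$. So $2^{-D-3}V_e$ becomes a probe once its vectors are rounded. With polynomially many digits, rounding changes it by at most $2^{-n^2}|\omega|^2$. This changes its $k$th moment by at most $k2^{-n^2}(4n)^k$, which is negligible.

We have reduced the permanent to $2^k\cdot O(n)$ instances of the following task, where $C_1$ is a constant:
$$\text{given a probe }V,\text{ compute }\mathbb E[V^k]\text{ to within }k!\,2^{-C_1n}. \tag{5}$$

**Writing a probe into the second moment.** Add one coordinate $\omega_0$, with basis vector $\mathbf e_0$, and put
$$Q=\omega_0^2+|\omega|^2=\sum_{j=0}^{2n}\left(\sigma(\omega_j)^2+\sigma(-\omega_j)^2\right).$$
For $0<\lambda\le1$ we can write $Q+\lambda V=\sum_{i=1}^Tc_i\,g(x_i)^2$. Here $T=N+4n+2$, each $c_i$ is $1$ or $\lambda$, and we order the terms so that $x_T=\mathbf e_0$ and $c_T=1$.

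Train on these inputs. If the residuals were $r_i^*=\frac12\sqrt{c_i\beta_2^i}$, we would have
$$v_T=\mu\,(Q+\lambda V),\qquad\mu=\frac{(1-\beta_2)\beta_2^T}{4(1-\beta_2^T)}=2^{-\Theta(n)}.$$
Reversing the sign of the last residual leaves $v_T$ and all earlier updates unchanged. The outputs of the two runs at $\mathbf e_0$ would therefore differ by
$$2\alpha a_{TT}\,r_T^*\,G(\lambda),\qquad G(\lambda):=\mathbb E\left[\sigma(\omega_0)^2\,h\bigl(\mu(Q+\lambda V)\bigr)\right].$$

A prediction algorithm lets us arrange these residuals approximately. At step $i$, ask it for $f_{i-1}(x_i)$, and choose a rational label so that the residual meets its target with relative error at most $\delta\le1$. The labels obey Definition 2, since the residuals are at most one in size.

The two runs share their first $T-1$ steps. By (1) and (2), each final update $u_T$ is within $2\kappa\delta$ of its ideal value. So we obtain $b$ bits of $G(\lambda)$ from $O(n)$ predictions with $t=O(n)$ and $p=b+O(n+\log(1/\lambda))$.

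**Reading the moment.** For complex $|\lambda|\le1$ we have $\operatorname{Re}(Q+\lambda V)\ge Q/2$. In the right half-plane, both versions of $h$ are analytic and satisfy $|h(z)|\le|z|^{-1/2}$. Thus $G$ is analytic on the unit disc and bounded by $\mu^{-1/2}=2^{O(n)}$.

Put $h_k(z)=(-z)^kh^{(k)}(z)/k!$. The length and direction of a Gaussian vector are independent, and $\sigma(\omega_0)^2V^k$ is homogeneous of degree $2k+2$. Therefore
$$[\lambda^k]G=\frac{(-1)^k\,\Gamma}{2\,\mathbb E[Q^{k+1}]}\;\mathbb E[V^k],\qquad\Gamma:=\mathbb E[Q\,h_k(\mu Q)]. \tag{6}$$

This is where the position of $\epsilon$ matters. For inner ADAM,
$$h_k(z)=\binom{2k}{k}4^{-k}\,\frac{z^k}{(z+\epsilon^2)^{k+1/2}}.$$
For outer ADAM, including $\epsilon=0$, we use the identity
$$\frac1{\sqrt z+\epsilon}=\frac1\pi\int_0^\infty\frac{\sqrt s\,ds}{(s+\epsilon^2)(s+z)}.$$
Differentiating, and then keeping only $s\le z$, gives
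$$h_k(z)=\frac1\pi\int_0^\infty\frac{\sqrt s}{s+\epsilon^2}\,\frac{z^k\,ds}{(s+z)^{k+1}}\ \ge\ \frac{2^{-k}\sqrt z}{3\pi(z+\epsilon^2)}.$$
In both cases $h_k>0$. The event $1\le Q\le8n$ has probability at least $1/3$, and on it $\mu Q=2^{-\Theta(n)}$. We conclude that
$$\Gamma\ge2^{-O(n)}\ \text{ for outer ADAM},\qquad\Gamma\ge2^{-O(n^2)}\ \text{ for inner ADAM}. \tag{7}$$

We need not compute $\Gamma$. Repeat the procedure with the probe $V_0=|\omega|^2/4$, and call the resulting function $G_0$. The moment $\mathbb E[V_0^k]=4^{-k}\prod_{j<k}(2n+2j)$ is known, and it satisfies
$$2^{-O(n)}\,\mathbb E[Q^{k+1}]\le\mathbb E[V_0^k]\le n^k\le k!\,e^n .$$
By (6), we have $|[\lambda^k]G_0|\ge2^{-O(n)}\Gamma$ and
$$\frac{[\lambda^k]G}{[\lambda^k]G_0}=\frac{\mathbb E[V^k]}{\mathbb E[V_0^k]}\in[0,2^k].$$
So task (5) is solved by computing both coefficients to within $2^{-C_2n}\Gamma$, for a constant $C_2$. By Lemma 2 and (7), this takes polynomially many predictions with $t=O(n)$. They need $p=O(n)$ for outer ADAM and $p=O(n^2)$ for inner ADAM.

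In either case, an algorithm as fast as the one in the theorem would compute $\operatorname{per}A$ in time $2^{2n/D+O(cn)}\operatorname{poly}(n)$. The implied constant does not depend on $c$. For small $c$ this time is $O(2^{c_0n})$, contradicting #ETH. ∎

These reductions, like those of [9], are deterministic. The theorem therefore extends to randomized algorithms if #ETH does.

In particular, under #ETH, Theorem 2 of [3] has no efficient counterpart for ADAM, whatever kernel or coefficients one tries.

## 5 Hardness at Fixed Accuracy

One might object that nobody needs the thousandth digit of a prediction. But ADAM can move that digit to the front. When $\epsilon$ is small relative to the step size, a small residual causes a larger overshoot, and repeating one example amplifies the residual exponentially.

**Theorem 3.** *Let $\theta=\alpha(1-\beta_1)/1000$ and suppose $\epsilon\le\theta$. For either version of ADAM, predicting $p$ bits after $t$ steps reduces in polynomial time to predicting to within $\theta$ on runs of $O(t+p)$ steps. Consequently, under #ETH there is $c>0$ such that prediction to within $\theta$ is impossible in time $2^{ct}$ for outer ADAM, and in time $2^{c\sqrt t}$ for inner ADAM.*

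The proof is in the appendix. The condition always holds when $\epsilon=0$. It also holds for the familiar values $\alpha=10^{-3}$, $\beta_1=0.9$, $\epsilon=10^{-8}$. Together with Theorem 1, it shows that even a rough prediction of inner ADAM has complexity $2^{\Theta(\sqrt t)}$.

All of these are worst-case statements, on data whose dimension grows with the length of the run. The constants in Theorem 1 deteriorate as $\beta_2\to1$ or $\epsilon\to0$, so we do not offer it as a practical training method. For $\epsilon=0$ the output is discontinuous in the labels, and we prove only the lower bound.

## A Appendix

### Proof of Lemma 1

Here "poly" means polynomial in $b$, the input length and $\prod_i(e_i+2)$. That product is at least $2^n$ and at least $\sum_ie_i$.

Add independent Gaussian noise of variance $\delta\le1$ to each $\omega\cdot z_i$. By telescoping and Hölder's inequality, this changes $\Theta_e$ by at most $2^{\rm poly}\sqrt\delta$. So we can afford some $\delta=2^{-\rm poly}$. After rescaling by homogeneity, the inverse covariance is $A=I+E$, where $E$ is rational and $0\preceq E\preceq\Lambda I$ for some $2\le\Lambda\le2^{\rm poly}$.

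For $S\subseteq\{1,\dots,n\}$ and a multi-index $k$ supported on $S$, define
$$I_{S,k}=\int_{[0,\infty)^S}z^k\exp\left(-\tfrac12z^\top A_Sz\right)dz,\qquad I_S=I_{S,0},\qquad I_\emptyset=1,$$
where $A_S$ is the principal submatrix. Up to an explicit normalization, we want $I_{\{1,\dots,n\},e}$.

Put $C_S=A_S^{-1}$, and let $1_j$ denote a unit multi-index. Integration by parts gives
$$I_{S,k+1_j}=\sum_{i\in S}(C_S)_{ji}\left(k_i\,I_{S,k-1_i}+\mathbf 1_{\{k_i=0\}}\,I_{S\setminus i,\,k}\right). \tag{8}$$
There are $\prod_i(e_i+2)$ pairs $(S,k)$ with $k\le e$. Running (8) through them amplifies errors by at most $2^{\rm poly}$. So it suffices to compute the $2^n$ numbers $I_S$ to poly bits.

Replace $A$ by $I+sE$ for $0\le s\le1$. At $s=0$ we have $I_S=(\pi/2)^{|S|/2}$. Differentiating under the integral and applying (8) twice gives
$$\frac{dI_S}{ds}=-\frac12\operatorname{tr}(E_SC_S)\,I_S-\frac12\sum_{i\in S}\ \sum_{l,j\in S\setminus i}(E_SC_S)_{li}\,(C_{S\setminus i})_{lj}\,I_{S\setminus\{i,j\}}.$$
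This is a linear system whose coefficients are rational functions of $s$.

Fix $s_0\ge0$ and put $\varrho=s_0+1/\Lambda$. For complex $s$ with $|s-s_0|\le\varrho/2$, and any $\lambda\in[0,\Lambda]$,
$$|1+s\lambda|\ge\tfrac12(1+s_0\lambda)\ge\tfrac12\max(1,\varrho\lambda).$$
Hence $\|C_S\|\le2$ and $\|E_SC_S\|\le2/\varrho$ on this disc. The system matrix is analytic there, with absolute row sums at most $3n^3/\varrho$. By Grönwall's inequality, its propagator from $s_0$ has row sum norm at most $\exp(2n^3)$ throughout the disc.

The first $N$ Taylor terms of the propagator therefore advance the solution by up to $\varrho/4$, with operator error at most $2^{1-N}\exp(2n^3)$. These terms are rational matrices, found in poly time by matching coefficients. Each full step multiplies $\varrho$ by $5/4$, so $O(\log\Lambda)$ steps reach $s=1$. The total error amplification is $\exp(O(n^3\log\Lambda))=2^{\rm poly}$. Polynomial $N$ and polynomial working precision therefore suffice. ∎

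### Proof of Lemma 2

Let $P$ be the polynomial of degree less than $N$ that interpolates $F$ at the nodes. Each node is within $3/8$ of every $z$ with $|z|\le1/8$, and at distance at least $3/4$ from the unit circle. Apply Hermite's integral formula on circles of radius tending to one. It gives $|F(z)-P(z)|\le2^{1-N}S$ for $|z|\le1/8$.

On the same disc, the absolute values of the Lagrange basis polynomials sum to at most
$$\sum_{j=1}^N\frac{(3/8)^{N-1}(4N)^{N-1}}{(j-1)!\,(N-j)!}=\frac{(3N)^{N-1}}{(N-1)!}\le9^N .$$
So the interpolant of the given values is within $2^{1-N}S+9^N\delta$ of $F$ there. Cauchy's estimate on $|z|=1/8$ finishes the proof. ∎

### Proof of Theorem 3

We may assume $t\ge1$ and $x\ne0$. Since $f_t$ is positively homogeneous, we may also assume $1/2\le|x|\le1$. Write $g=g(x)$, and note that $\Pr(g\ge1/2)>0.15$.

Call the example $(0,0)$ a *blank*. If the run is continued with blanks, (1) gives $|u_{t+j}|\le\kappa\gamma^j$. So the output converges to a *settled value* $\bar f_t(x)$, and it is within $O(\gamma^L)$ of that value after $L$ blanks. We first measure settled values, and then recover $f_t(x)$ from them.

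**Measuring a settled value.** Append $L=C(t+p)$ blanks, for a large constant $C$. Then append repeated copies of $(x,y)$, where $|y|\le\alpha\kappa(t+L)$. Put $e_j=f_{t+L+j}(x)-y$, and suppose that $|e_0|\ge2^{-p}$. We claim that
$$|e_0|,\dots,|e_j|\le3\theta\quad\Longrightarrow\quad e_{j+1}/e_j\le-2. \tag{9}$$

By induction, $e_0,\dots,e_j$ alternate in sign and at least double in size at each step. Consider step $s=t+L+j+1$. Let $m^{\rm old}$ and $v^{\rm old}$ be the contributions of the original $t$ examples to $m_s$ and $v_s$. Bounding the alternating sum gives
$$m_s=w\,e_j\,g+m^{\rm old},\qquad\sqrt{v_s}\le3\theta g+\sqrt{v^{\rm old}},$$
where $w\ge(1-\beta_1)/2$ does not depend on $\omega$.

By (1), $|m^{\rm old}|h(v_s)\le\kappa\gamma^L$. Also $\mathbb Ev^{\rm old}=O(t^2\beta_2^L)$. For large $C$, the event $\{g\ge1/2,\ v^{\rm old}\le\theta^2\}$ therefore has probability at least $1/7$. On that event, since $\epsilon\le\theta$,
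$$g^2h(v_s)\ge\frac{g^2}{3\theta g+2\theta}\ge\frac1{14\theta}.$$
It follows that $e_{j+1}=(1-R)e_j+\delta$, where
$$R=\alpha w\,\mathbb E[g^2h(v_s)]\ge\frac{\alpha(1-\beta_1)}{196\,\theta}\ge5,\qquad|\delta|\le\alpha\kappa\gamma^L\le2^{-p}\le|e_j|.$$
This proves (9).

Now query $e_0,e_1,\dots$ to within $\theta$, and stop at the first answer larger than $2\theta$ in size. All earlier true values are at most $3\theta$ in size. By (9), we stop at some $j\le p+O(1)$. The last answer has the correct sign, and multiplying that sign by $(-1)^j$ gives the sign of $e_0$. If we have not stopped in time, we answer arbitrarily.

This compares $f_{t+L}(x)$ with $y$, correctly whenever they differ by at least $2^{-p}$. Bisection on $y$ then finds $\bar f_t(x)$ to within $O(2^{-p})$. Every run used has $O(t+p)$ steps.

**Recovering the output when $\epsilon=0$.** Apply the preceding procedure to each prefix of the run. If blanks follow step $i$, then $u_{i+j}=c_{ij}u_i$, where
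$$c_{ij}=\gamma^j\,\frac{1-\beta_1^i}{1-\beta_1^{i+j}}\sqrt{\frac{1-\beta_2^{i+j}}{1-\beta_2^i}}\ \ge0.$$
The series $c_i=\sum_{j\ge1}c_{ij}$ converges geometrically, and $\bar f_i=f_i+c_i(f_i-f_{i-1})$. So
$$f_i(x)=\frac{\bar f_i(x)+c_if_{i-1}(x)}{1+c_i}.$$
This is a convex combination. Starting from $f_0=0$, it recovers $f_t(x)$ without amplifying errors.

**Recovering the output when $\epsilon>0$.** Compare two continuations. The first consists of blanks. The second, marked with primes, has $(\nu x,\nu y)$ at step $t+1$ and blanks afterwards. Here $y\in\{0,1\}$ and $\nu>0$ is small. The only extra gradient is $J=\nu^2(f_t(x)-y)g$.

For $s>t$ we have $m_s'=m_s+a_{s,t+1}J$ and $v_s'=v_s+b_{s,t+1}J^2$. Therefore
$$\bigl|u_s'-u_s-a_{s,t+1}Jh(v_s)\bigr|=|m_s'|\,\bigl|h(v_s')-h(v_s)\bigr|\le\frac{\kappa\sqrt{v_s'}\,\bigl(\sqrt{v_s'}-\sqrt{v_s}\bigr)}{\epsilon^2}\le\frac{\kappa\,b_{s,t+1}J^2}{\epsilon^2}.$$
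Summing over $s$, the settled values at $x$ differ by
$$\Delta_y=-\nu^2\,(f_t(x)-y)\,W+O(\nu^4t^2),\qquad W=\alpha\sum_{s>t}a_{s,t+1}\,\mathbb E[g^2h(v_s)].$$

The number $W$ is finite and does not depend on $y$ or $\nu$. Since $\mathbb Ev_{t+1}=O(t^2)$, with probability at least $1/7$ we have both $g\ge1/2$ and $v_{t+1}=O(t^2)$. The term $s=t+1$ thus gives $W=\Omega(1/t)$.

Measure $\Delta_0$ and $\Delta_1$ to within $\nu^4$. The measured values satisfy
$$\frac{\Delta_0}{\Delta_0-\Delta_1}=f_t(x)+O(\nu^2t^4).$$
Taking $\nu=2^{-C'(t+p)}$ for a large constant $C'$ gives $p$ bits of $f_t(x)$, again from runs of $O(t+p)$ steps.

This proves the reduction. The lower bounds follow from Theorem 2. ∎
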